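# PERTURBED NEWTON-LIKE METHODS WITH ERRORS OF UNBOUNDED VARIATION ON BANACH SPACES WITH A CONVERGENCE STRUCTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros proved that perturbed Newton-like methods converge on Banach spaces with a convergence structure when the total variation of the residual errors is small. We extend his theorem, under the same assumptions on the operators, to small errors that tend to zero arbitrarily slowly and may have infinite variation. When the generalized norm is symmetric and the approximate derivative satisfies a two-point majorant condition, we obtain a majorizing recursion for arbitrary prescribed error bounds. If the smooth part of the majorant is a positive power series on a Banach lattice, this recursion is attained at every step. It then gives a necessary and sufficient condition for the iterates of all problems with the given data to stay in the domain and converge. Under the Kantorovich hypotheses, with initial residual η, Lipschitz constants ℓ and κ < 1 for the derivative and the nondifferentiable term, and null errors bounded by ε > 0, the exact condition over all Banach spaces is 2ℓ(η + 3ε) ≤ (1 − κ)².

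**A.M.S. Subject Classification Codes.** 65J15, 47J25, 47H07, 49M15.

**Key Words and Phrases.** Convergence structure, perturbed Newton-like methods, nondifferentiable operator, attained error bounds.

## I. INTRODUCTION

We consider the equation

$$F(x)+Q(x)=0 \tag{1}$$

in a Banach space $X$, where $F$ is Fréchet-differentiable and $Q$ need not be. A solution is sought by the perturbed Newton-like method

$$x_{n+1}=x_n+A(x_n)^*\big[-F(x_n)-Q(x_n)+r_n\big],\qquad x_0=0. \tag{2}$$

Here $A(x)$ approximates $F'(x)$, the star denotes inversion by a Neumann series, and $r_n$ is the residual error at step $n$. Subtracting a correction $z_n$ from the exact step, as in [1], corresponds to $r_n=-A(x_n)z_n$.

Meyer [7] analyzed Newton's method with norms taking values in an ordered Banach space. Argyros [1, Theorem 1] extended that analysis to (2). His condition (C₁₁) bounds each difference $r_n-r_{n-1}$ by means of an increment of a majorizing sequence. The total variation of the errors is therefore finite, and it must fit into the margin $a-\Psi(a)$ of the majorant $\Psi$. Errors such as $(-1)^n\varepsilon/\log(n+3)$ are excluded for every $\varepsilon>0$.

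Later work on convergence structures, such as [2], refines the majorizing sequence of the exact method. For real norms, Ferreira and Svaiter [5] allow errors proportional to the current residual, which then decay geometrically. These results go in different directions from ours. The closest result we know is that of Ramos, Gameiro and Nolasco [8, Theorem 2]. It allows arbitrary small null errors in Newton's method, but needs a real norm, $Q=0$, a Lipschitz derivative, and $\ell\eta<1/6$ instead of Kantorovich's $\ell\eta\le 1/2$.

We split the errors into a part with variation at most $m$ and a part with amplitude at most $\varepsilon$. Theorem 1 treats such errors under the operator hypotheses of [1], and its case $\varepsilon=0$ contains the convergence theorem of [1].

Theorems 2 and 3 assume in addition a symmetric generalized norm and a two-point condition on $A$. Theorem 2 gives an a priori majorizing recursion. Theorem 3 shows that, if the derivative of the smooth part of the majorant has increasing increments, then

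$$\Psi(a)+m+3\varepsilon\le a \tag{3}$$

and the contraction condition of [1] suffice. Theorem 4 shows that the recursion is the exact worst case for power series on Banach lattices. In particular, the constant 3 cannot be lowered. In the Kantorovich setting the exact condition is

$$2\ell(\eta+3\varepsilon)\le(1-\kappa)^2. \tag{4}$$

We also enlarge the convergence region of [8] in the error model used there.

Comparing computed and exact iterates is a classical device in rounding error analysis [6], [9]. The majorant condition on $Q$ comes from [10]. Our extremal problem builds on two known ideas: Newton iterates sort the terms of a tree expansion by Strahler number [3], and an odd reflection of the majorant produces the optimal local convergence radius [4].

## II. PRELIMINARIES

The following notions are taken from [1], [7].

**Definition 1.** A Banach space with a convergence structure is a triple $(X,V,E)$ with these properties.

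- $X$ and $V$ are real Banach spaces, and $V$ is ordered by a closed convex cone $C$ on which its norm is monotone.
- $E$ is a closed convex cone with $\{0\}\times C\subseteq E\subseteq X\times C$.
- The element $|x|=\inf\{u:(x,u)\in E\}$ exists whenever this set is nonempty, and $\|x\|\le\||x|\|$.

We write $x\prec u$ for $(x,u)\in E$, and $U(a)=\{x:x\prec a\}$. The notation $\pm x\prec u$ means that both relations hold. We call $E$ *symmetric* if $x\prec u$ implies $-x\prec u$. This is the case for real norms and for componentwise or pointwise moduli.

Relations $x\prec u$ can be added, integrated and passed to limits, and their right sides can be enlarged. They imply $\|x\|\le\|u\|$.

**Definition 2.** Let $L_+(V)$ be the set of positive bounded operators on $V$. An operator $N\in L_+(V)$ is a *bound* for $H\in L(X)$, written $N\in B(H)$, if $x\prec u$ implies $Hx\prec Nu$. For a bounded operator $A$ we put $A^*h=\sum_{k\ge0}(I-A)^kh$ when the series converges.

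If $A^*h$ exists, then $A(A^*h)=h$. If $(I-A)^kh\to0$, then $A^*(Ah)=h$.

The first lemma is a form of the Banach lemma of [7].

**Lemma 1.** Let $N\in L_+(V)$ and $u\in C$.

(a) If $c\in C$, $u+Nc\le c$ and $N^kc\to0$, then $(I-N)^*u$ exists and lies in $[0,c]$.

(b) If $N\in B(I-A)$, $h\prec u$ and $(I-N)^*u$ exists, then $A^*h$ exists and $A^*h\prec(I-N)^*u$.

**Proof.** For (a), use $0\le\sum_{k=i}^{j-1}N^ku\le N^ic-N^jc\le N^ic$. For (b), use $\sum_{k=i}^{j-1}(I-A)^kh\prec\sum_{k=i}^{j-1}N^ku$. ∎

The second lemma removes the need for summable errors. It does not require $T$ to have spectral radius less than one.

**Lemma 2.** Let $0\le N_n\le T$ in $L(V)$ and $T^ka\to0$. Suppose that $v_n\in[0,a]$, $\xi_n\in C$, $\xi_n\to0$, and

$$v_{n+1}\le N_nv_{n+1}+(T-N_n)v_n+\xi_n.$$

Then $v_n\to0$.

**Proof.** We claim that for each $k$ there is a null sequence $\{u_n\}$ in $C$ such that $v_n\le T^ka+u_n$ for $n\ge k$. This is clear for $k=0$. If it holds for $k$, then

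$$v_{n+1}\le T^{k+1}a+T(u_n+u_{n+1})+\xi_n\qquad(n\ge k),$$

so it holds for $k+1$. Hence $\limsup\|v_n\|\le\|T^ka\|$ for every $k$. ∎

## III. CONVERGENCE ANALYSIS

Fix $a\in C$, and put

$$G=I-F-Q,\qquad H(x)=I-A(x),\qquad \Psi=L+K+M.$$

We use the following conditions.

**(H₁)** On $U(a)$, $F$ is continuously differentiable, $Q$ is continuous, and $A(x)\in L(X)$. The operator $L$, with values in $V$, is $C^1$ near $[0,a]$, and $0\le L'(u)\le L'(u')$ for $0\le u\le u'\le a$. Further, $K\in L_+(V)$, $\Psi(0)\in C$, and $M:[0,a]\to V$ is continuous with

$$0\le M(u+v)-M(u)\le M(u'+v)-M(u')\qquad(0\le u\le u',\ v\ge0,\ u'+v\le a).$$

**(H₂)** Whenever $x\prec u$, $h\prec v$ and $u+v\le a$,

$$L'(|x|)\in B(H(x)),\qquad K+L'(|x|+|h|)-L'(|x|)\in B\big(A(x)-F'(x+h)\big),$$

$$Q(x)-Q(x+h)\prec M(u+v)-M(u).$$

**(H₃)** There are $\varepsilon_n\in C$, a sequence $0=m_0\le m_1\le\cdots$ converging to some $m$, and a splitting $r_n=q_n+s_n$, such that

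$$G(0)+q_0\prec\Psi(0),\qquad q_{n+1}-q_n\prec m_{n+1}-m_n,\qquad q_n\to0,\qquad \pm s_n\prec\varepsilon_n.$$

**(H₄)** There is $M_0\in L_+(V)$ with $M(u+v)-M(u)\le M_0v$ for $u,v\ge 0$, $u+v\le a$. The operator $T=L'(a)+K+M_0$ satisfies $T^ka\to0$.

The errors may depend on the iterates already computed. We first settle uniqueness and the behavior of the majorizing sequences.

**Lemma 3.** Assume (H₁)–(H₄) and $\Psi(a)+m\le a$. Then (1) has at most one solution in $U(a)$.

**Proof.** By (H₂), $K+L'(u)\in B(I-F'(x))$ for $x\prec u\le a$. Integration gives

$$G(x+h)-G(x)\prec\Psi(u+v)-\Psi(u)\qquad(x\prec u,\ h\prec v,\ u+v\le a). \tag{5}$$

Starting from $y_0=0$, $b_0=0$, $a_0=a$, define

$$y_{n+1}=G(y_n)+q_n,\qquad b_{n+1}=\Psi(b_n)+m_n,\qquad a_{n+1}=\Psi(a_n)+m.$$

Then $0\le b_n\le a_n\le a$. Also $-q_n=\lim_k(q_k-q_n)\prec m-m_n$. If $x\in U(a)$ solves (1), then (5) and induction give $y_n\prec b_n$ and $x-y_n\prec a_n-b_n$. Since

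$$a_{n+1}-b_{n+1}\le T(a_n-b_n)+m-m_n,$$

Lemma 2 shows that $x=\lim y_n$. ∎

**Lemma 4.** Let $T\in L_+(V)$, $T^ka\to0$ and $c\in[0,a]$, and let $m_n,m$ be as in (H₃). Let $\Phi$ be continuous on $[0,c]$ with $\Phi(0)\ge0$, $\Phi(c)+m\le c$, and $0\le\Phi(u+v)-\Phi(u)\le Tv$ for $v\ge0$. Then $\Phi+m$ has a unique fixed point $b$ in $[0,c]$.

Define

$$d_0=0,\quad \rho_n=\Phi(d_n)+m_n-d_n,\quad \delta_n=(I-N_n)^*\rho_n,\quad d_{n+1}=d_n+\delta_n, \tag{6}$$

where $N_n$ is chosen at step $n$ so that $0\le N_n\le T$ and $N_nv\le\Phi(d_n+v)-\Phi(d_n)$ for $v\in[0,c-d_n]$. Then $d_n$ is well defined and increases to $b$, and $\rho_n\to0$.

**Proof.** The $k$-th iterates of $\Phi+m$ from $0$ and from $c$ are the endpoints of nested order intervals, and they differ by at most $T^kc$. This gives $b$ and its uniqueness.

Suppose that $d_n\le b$ and $\rho_n\ge0$. Then $\rho_n+N_n(b-d_n)\le b-d_n$, so Lemma 1 gives $\delta_n\in[0,b-d_n]$. From $\delta_n=\rho_n+N_n\delta_n$ we obtain

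$$\rho_{n+1}=\Phi(d_{n+1})-\Phi(d_n)-N_n\delta_n+m_{n+1}-m_n\ge0. \tag{7}$$

Finally, $d_{n+1}\ge\Phi(d_n)+m_n$ implies $b-d_{n+1}\le T(b-d_n)+m-m_n$. Lemma 2 yields $d_n\to b$, and $0\le\rho_n\le\delta_n\to0$. ∎

Our first theorem needs no symmetry of $E$ and no continuity of $A$.

**Theorem 1.** Assume (H₁)–(H₄) and $\varepsilon_n\le\varepsilon$. Let $p\in C$ satisfy $2p\le a$ and

$$\Psi(a)+m+2p-[\Psi(2p)-\Psi(0)]\le a,\qquad \Psi(a)-\Psi(a-p)+\varepsilon\le p. \tag{8}$$

Put $\Phi(u)=\Psi(0)+\Psi(u+2p)-\Psi(2p)$, and let $b$ be the fixed point of $\Phi+m$ in $[0,a-2p]$. Then:

(i) Equation (1) has a solution $x^*\in U(b)$, which is unique in $U(a)$.

(ii) The iterates (2) are well defined. There are $d_n$ increasing to $b$ and $v_n\in[0,p]$ such that

$$x_n\prec d_n+v_n,\qquad x^*-x_n\prec b-d_n+v_n,\qquad x_{n+1}-x_n\prec d_{n+1}-d_n+v_n+v_{n+1}. \tag{9}$$

(iii) If $\varepsilon_n\to0$, then $v_n\to0$ and $x_n\to x^*$.

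**Proof.** By the first inequality in (8), Lemma 4 applies to $\Phi$ with $c=a-2p$. We use (6) with $N_n=L'(|x_n|)$ and construct inductively a decomposition

$$x_n=y_n+w_n,\qquad y_n\prec d_n,\qquad G(y_n)-y_n+q_n\prec\rho_n,\qquad \pm w_n\prec v_n, \tag{10}$$

with $v_n\le p$. For $n=0$ take $y_0=w_0=0$ and $v_0=0$.

Assume this at step $n$. Then $N_n\le L'(d_n+p)\le L'(a-p)$, so $N_n$ is an allowed choice in Lemma 4. By Lemma 1,

$$\Delta_n=A(x_n)^*[G(y_n)-y_n+q_n]\prec\delta_n.$$

Put $y_{n+1}=y_n+\Delta_n$, so that $y_{n+1}\prec d_{n+1}$. We have

$$
\begin{aligned}
G(y_{n+1})-y_{n+1}+q_{n+1}={}&\int_0^1[A(x_n)-F'(y_n+\sigma\Delta_n)]\Delta_n\,d\sigma\\
&+Q(y_n)-Q(y_{n+1})+q_{n+1}-q_n.
\end{aligned}\tag{11}
$$

Apply (H₂) with $x=x_n\prec d_n+p$ and $h=\sigma\Delta_n-w_n\prec\sigma\delta_n+p$. The operator in the integral has the bound $K+L'(d_n+2p+\sigma\delta_n)-N_n$. By (H₁)–(H₃) and (7), the right side of (11) is therefore $\prec\rho_{n+1}$.

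Next, set

$$
\begin{aligned}
R_n&=G(x_n)-G(y_n)-H(x_n)w_n\\
&=\int_0^1[A(x_n)-F'(x_n-\sigma w_n)]w_n\,d\sigma+Q(y_n)-Q(x_n).
\end{aligned}\tag{12}
$$

Both $x_n$ and $y_n$ lie in $U(a-p)$. We can thus apply the condition on $Q$ starting from either point, and (H₂) gives

$$\pm R_n\prec\beta_n:=\Psi(a-p+v_n)-\Psi(a-p)-N_nv_n.$$

Since $N_n\le L'(a-p)$, the second inequality in (8) yields

$$\beta_n+\varepsilon_n+N_np\le\Psi(a)-\Psi(a-p)+\varepsilon\le p.$$

By Lemma 1, the elements

$$v_{n+1}=(I-N_n)^*(\beta_n+\varepsilon_n),\qquad w_{n+1}=A(x_n)^*(R_n+s_n)$$

exist, and $\pm w_{n+1}\prec v_{n+1}\le p$. Moreover,

$$G(x_n)-x_n+r_n=[G(y_n)-y_n+q_n]+[R_n+s_n]-A(x_n)w_n, \tag{13}$$

and $H(x_n)^kw_n\prec T^ka\to0$. So $x_{n+1}$ exists and equals $x_n+\Delta_n+w_{n+1}-w_n=y_{n+1}+w_{n+1}$. This completes the induction.

For $k\ge n$ we have $y_k-y_n\prec d_k-d_n$. Hence $y_n$ converges to some $x^*\in U(b)$, and $x^*-y_n\prec b-d_n$. Since $\rho_n\to0$ and $q_n\to0$, (10) gives $G(x^*)=x^*$. The estimates (9) follow from $x_n=y_n+w_n$.

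The increments of $\Psi$ increase, so $\Psi(2p)-\Psi(0)\le2[\Psi(a)-\Psi(a-p)]\le2p$. Thus (8) implies $\Psi(a)+m\le a$, and Lemma 3 gives uniqueness.

Finally,

$$v_{n+1}=N_nv_{n+1}+\beta_n+\varepsilon_n\le N_nv_{n+1}+(T-N_n)v_n+\varepsilon_n,$$

so (iii) follows from Lemma 2. ∎

**Remark 1.**

(a) The existence, uniqueness and convergence assertions of [1, Theorem 1] follow from the case $p=\varepsilon=0$. Take $q_n=-A(x_n)z_n$, which is null by [1, Remark 1(i)], and $m_n=M_1d_n$, with $M_1$ and $d_n$ as defined there. Then $m\le M_1a$, and (C₁₃) implies (8). Here the hypotheses of [1] are read as its proof uses them: (C₁₀) expresses increasing increments, $M$ in (C₁₄) is a linear bound for those increments, and (C₁₁) bounds $r_n-r_{n-1}$. The last sign matters only if $E$ is not symmetric.

(b) If $V=\mathbb R$ and $\Psi(a)+m<a$, then (8) holds with $2p=a-\Psi(a)-m$ and $\varepsilon=(1-T)p>0$. So every positive margin admits errors of infinite variation.

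To obtain exact bounds we introduce two more conditions.

**(H₅)** $E$ is symmetric, and $L'(u+v)-L'(u)\in B(A(x)-A(x+h))$ whenever $x\prec u$, $h\prec v$ and $u+v\le a$.

**(H₆)** $L'(a)^ka\to0$, and the sequence (6) with $\Phi=\Psi$ and $N_n=L'(d_n)$ exists in $[0,a]$ and converges to some $b$.

By Lemma 4, (H₆) follows from (H₄) and $\Psi(a)+m\le a$. From now on $d_n,\delta_n,\rho_n,b$ are those of (H₆). By (7), $0\le\rho_n\le\delta_n$, and hence $\Psi(b)+m=b$.

Define

$$J(d,v)=L'(d+v)v-L(d+v)+L(d)=\int_0^1[L'(d+v)-L'(d+\sigma v)]v\,d\sigma, \tag{14}$$

$$\Gamma(d,v,\delta)=J(d,v)+[L'(d+v)-L'(d)]\delta+Kv+M(d+v)-M(d), \tag{15}$$

and

$$v_0=0,\qquad t_n=d_n+v_n,\qquad v_{n+1}=(I-L'(t_n))^*\big[\Gamma(d_n,v_n,\delta_n)+\varepsilon_n\big]. \tag{16}$$

We call $\{\varepsilon_n\}$ *admissible* if all $v_n$ exist and $t_n\le a$ for all $n$. This property involves only the majorants and the error bounds.

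**Theorem 2.** Assume (H₁)–(H₃), (H₅) and (H₆), and let $\{\varepsilon_n\}$ be admissible. Then (1) has a solution $x^*\in U(b)$, the iterates (2) are well defined, and (9) holds with $v_n$ given by (16). In particular, $x_n\to x^*$ if $v_n\to0$.

**Proof.** This time the comparison sequence uses its own operators:

$$y_0=0,\qquad \Delta_n=A(y_n)^*[G(y_n)-y_n+q_n],\qquad y_{n+1}=y_n+\Delta_n.$$

Suppose that $y_n\prec d_n$ and $G(y_n)-y_n+q_n\prec\rho_n$. Lemma 1 gives $\Delta_n\prec\delta_n$. By (H₂) with $h=0$, we have $K\in B(A(x)-F'(x))$. Together with (H₅), this shows that

$$K+L'(d_n+\sigma\delta_n)-L'(d_n)\in B\big(A(y_n)-F'(y_n+\sigma\Delta_n)\big).$$

Identity (11), with $A(y_n)$ in place of $A(x_n)$, and (7) now give the two assumed relations at step $n+1$. As before, $y_n$ converges to a solution $x^*\in U(b)$, and $x^*-y_n\prec b-d_n$.

Put $w_n=x_n-y_n$ and assume $w_n\prec v_n$. With $R_n$ as in (12), identity (13) becomes

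$$G(x_n)-x_n+r_n=A(x_n)(\Delta_n-w_n)+W_n,$$

where

$$W_n=R_n+[A(y_n)-A(x_n)]\Delta_n+s_n.$$

Since $\Delta_n-w_n\prec2a$ and $L'(a)^ka\to0$, the point $x_{n+1}$ exists if and only if $A(x_n)^*W_n$ does. In that case

$$w_{n+1}=A(x_n)^*W_n. \tag{17}$$

By (H₅), the operator $A(x_n)-F'(y_n+\sigma w_n)$ has the bound $K+L'(t_n)-L'(d_n+\sigma v_n)$. Hence

$$R_n\prec J(d_n,v_n)+Kv_n+M(t_n)-M(d_n).$$

Also $[A(y_n)-A(x_n)]\Delta_n\prec[L'(t_n)-L'(d_n)]\delta_n$. Therefore $W_n\prec\Gamma(d_n,v_n,\delta_n)+\varepsilon_n$. As $L'(t_n)\in B(H(x_n))$, Lemma 1 shows that $w_{n+1}$ exists and $w_{n+1}\prec v_{n+1}$. The estimates (9) follow. ∎

For a uniform error bound, admissibility can be checked by one inequality. We need the following condition.

**(H₇)** $L'(u+v)-L'(u)\le L'(u'+v)-L'(u')$ for $0\le u\le u'$, $v\ge0$ and $u'+v\le a$.

For $V=\mathbb R$ this is the customary convexity of $L'$, assumed for example in [5]. It holds for every power series with positive coefficients. If $E$ is symmetric, $A=F'$ and $K=0$, then (H₂) and (H₇) imply (H₅).

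**Theorem 3.** Assume (H₁)–(H₃), (H₅), (H₇) and $\varepsilon_n\le\varepsilon$.

(i) Suppose that (H₆) holds and that $p\in C$ satisfies

$$b+p\le a,\qquad S(p)+\varepsilon\le p,\qquad\text{where } S(p)=L'(b+p)p+\Gamma(b,p,0). \tag{18}$$

Then $\{\varepsilon_n\}$ is admissible and $v_n\le p$.

(ii) If in addition (H₄) holds, $b+2p\le a$ and $\varepsilon_n\to0$, then $v_n\to0$ and $x_n\to x^*$.

(iii) If (H₄) and (3) hold, then (H₆) holds and $p=(a-b)/3$ satisfies (18). Consequently the iterates remain in $U(b+p)$. If $\varepsilon_n\to0$, they converge to the only solution of (1) in $U(a)$.

**Proof.** We begin with consequences of (H₇). By (14), $J$ increases in both arguments. Moving the increment of $L'$ in (14) to the base point $d+v$ gives

$$J(d,v)\le L(d+2v)-L(d+v)-L'(d+v)v\qquad(d+2v\le a). \tag{19}$$

We also claim that

$$[L'(d+v)-L'(d)]\delta\le[L'(d+v+\delta)-L'(d+v)]v\qquad(d+v+\delta\le a). \tag{20}$$

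Write $D_v\varphi(u)=\varphi(u+v)-\varphi(u)$. By (H₇), the second difference $D_vD_\delta L(u)=\int_0^1D_vL'(u+\sigma\delta)\delta\,d\sigma$ increases with $u$. With $v'=v/k$ and $\delta'=\delta/k$, it follows that

$$
\begin{aligned}
D_vD_{\delta'}L(d)&=\sum_{i=0}^{k-1}D_{v'}D_{\delta'}L(d+iv')\\
&\le\sum_{i=0}^{k-1}D_{v'}D_{\delta'}L(d+v-v'+i\delta')=D_{v'}D_\delta L(d+v-v').
\end{aligned}
$$

Multiplying by $k$ and letting $k\to\infty$ proves (20).

(i) Suppose that $v_n\le p$. By monotonicity and (20),

$$
\begin{aligned}
\Gamma(d_n,v_n,\delta_n)+L'(t_n)p&\le\Gamma(b,p,0)+[L'(d_n+p)-L'(d_n)]\delta_n+L'(d_n+p)p\\
&\le\Gamma(b,p,0)+L'(d_{n+1}+p)p\le S(p).
\end{aligned}
$$

By (18) and Lemma 1, $v_{n+1}$ exists and $v_{n+1}\le p$.

(ii) Since $d_n+2v_n\le a$, (19) gives $J(d_n,v_n)\le[L'(a)-L'(t_n)]v_n$. With $N_n=L'(t_n)$, (16) therefore implies

$$v_{n+1}\le N_nv_{n+1}+(T-N_n)v_n+T\delta_n+\varepsilon_n.$$

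Now apply Lemma 2 and Theorem 2.

(iii) Lemma 4 gives (H₆). The inequality $D_pD_pL(b)\le D_pD_pL(b+p)$ reads

$$3[L(b+2p)-L(b+p)]\le L(b+3p)-L(b).$$

By (H₁), also $3[M(b+p)-M(b)]\le M(b+3p)-M(b)$. Using (19), then $\Psi(b)=b-m$ and (3), we obtain

$$S(p)\le L(b+2p)-L(b+p)+Kp+M(b+p)-M(b)\le\tfrac13[\Psi(a)-\Psi(b)]\le p-\varepsilon.$$

The remaining assertions follow from (i), (ii), Theorem 2 and Lemma 3. ∎

**Remark 2.** The error bound may be placed on the correction instead of the residual. That is, Theorems 1–3 remain true if $s_n=-A(x_n)z_n$ with $\pm z_n\prec\varepsilon_n$. Indeed, the proofs use $s_n$ only through the estimate $\pm A(x_n)^*s_n\prec(I-N)^*\varepsilon_n$, where $N$ is the current bound for $H(x_n)$. In the present case $A(x_n)^*s_n=-z_n$, because $N^k\varepsilon_n\to0$, and $\varepsilon_n\le(I-N)^*\varepsilon_n$.

## IV. THE EXTREMAL CASE

We now show that Theorem 2 cannot be improved for a large class of majorants. Let $V$ be a Banach lattice, and let

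$$L(u)=P_0+\sum_{k\ge1}P_k(u,\dots,u), \tag{21}$$

where the $P_k$ are positive, symmetric and $k$-linear, and $\sum\|P_k\|\lambda^k<\infty$ for some $\lambda>\|a\|$. The operators $K$ and $M$ are subject only to (H₁).

**Theorem 4.** Let $L,K,M$ be as above, let $m_n,\varepsilon_n$ be sequences of the kind described in (H₃), and assume (H₆). Then there are a convergence structure $(X,V,E)$, operators $F,Q,A$ independent of $\{\varepsilon_n\}$, and errors $r_n$, which satisfy (H₁)–(H₃) and (H₅) and have the following properties.

(i) If $t_0,\dots,t_n$ exist and lie in $[0,a]$, then $x_{n+1}$ exists if and only if $v_{n+1}$ does. In that case $|x_{n+1}|=t_{n+1}$.

(ii) If $\{\varepsilon_n\}$ is admissible, then for all $n$,

$$|x_n|=d_n+v_n,\qquad |x^*-x_n|=b-d_n+v_n,\qquad |x_{n+1}-x_n|=\delta_n+v_n+v_{n+1}.$$

Consequently, the iterates of every problem satisfying (H₁)–(H₃) and (H₅) with these data exist, remain in $U(a)$ and converge if and only if $\{\varepsilon_n\}$ is admissible and $v_n\to0$.

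**Proof.** *The space.* Take symbols ordered as

$$f_0<e_0<f_1<e_1<\cdots.$$

Say that $f_j$ and $e_j$ have *level* $j$, and put $f_j^+=f_{j+1}$ and $e_j^+=e_{j+1}$. Let $X$ consist of the formal sums $x=\sum_i x(i)\,i$ over the symbols, with $x(i)\in V$, for which $|x|:=\sum_i|x(i)|$ converges in $V$. With the norm $\|x\|=\||x|\|$, this is a Banach space in which finite sums are dense. The cone $E=\{(x,u):|x|\le u\}$ gives a symmetric convergence structure. For $V=\mathbb R$, the space is $l^1$.

*The smooth part.* For a nonempty finite list of symbols with largest level $j$, define its product $\pi$ as follows. If exactly one entry has level $j$, the product is that entry. If several entries have level $j$, the product is

$$
\begin{cases}
f_{j+1}&\text{if all of them are } f_j,\\
-e_{j+1}&\text{if all of them are } e_j,\\
e_{j+1}&\text{if both kinds occur.}
\end{cases}
$$

For finite sums put

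$$\hat P_k(x^1,\dots,x^k)=\sum_{i_1,\dots,i_k}P_k\big(x^1(i_1),\dots,x^k(i_k)\big)\,\pi(i_1,\dots,i_k).$$

This operator is symmetric, and positivity gives $|\hat P_k(x^1,\dots,x^k)|\le P_k(|x^1|,\dots,|x^k|)$. It therefore extends to $X^k$ with the same estimate. The series $\hat L(x)=P_0f_0+\sum_k\hat P_k(x,\dots,x)$ is analytic for $\|x\|<\lambda$. Expanding term by term shows that

$$L'(|x|)\in B(\hat L'(x)),\qquad L'(u+v)-L'(u)\in B\big(\hat L'(x+h)-\hat L'(x)\big) \tag{22}$$

for $|x|\le u$, $|h|\le v$ and $u+v\le a$. Also put $\hat Kx=\sum_i(Kx(i))\,i^+$, so that $K\in B(\hat K)$.

*The nondifferentiable part.* For $x\in U(a)$ let $\tau_i=\sum_{j<i}|x(j)|$, and set

$$\hat M(x)=M(0)f_0+\sum_i\big[M(\tau_i+|x(i)|)-M(\tau_i)\big]\,i^+.$$

The coefficients in this sum are nonnegative, increase with every $|x(j)|$, and add up to $M(|x|)-M(0)$.

Given $x$ and $x'=x+h$, let $\underline x$ and $\overline x$ have the coordinates $|x(i)|\wedge|x'(i)|$ and $|x(i)|\vee|x'(i)|$. Suppose that $|x|\le u$, $|h|\le v$ and $u+v\le a$. Then $|\underline x|\le u$ and $|\overline x|-|\underline x|\le v$. Both $\hat M(x)$ and $\hat M(x')$ lie coordinatewise between $\hat M(\underline x)$ and $\hat M(\overline x)$. Hence

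$$|\hat M(x')-\hat M(x)|\le M(|\overline x|)-M(|\underline x|)\le M(u+v)-M(u). \tag{23}$$

For arbitrary $x,x'\in U(a)$, comparison with $\underline x$ alone gives

$$|\hat M(x')-\hat M(x)|\le M(|x|)+M(|x'|)-2M(|\underline x|).$$

So $\hat M$ is continuous on $U(a)$.

*The problem.* Define

$$q_n=-\sum_{j>n}(m_j-m_{j-1})f_j,\qquad s_n=\varepsilon_ne_{n+1},$$

$$F(x)=x-\hat L(x)-\hat Kx+q_0,\qquad Q=-\hat M,\qquad A(x)=I-\hat L'(x).$$

Then $G(0)+q_0=\Psi(0)f_0$. By (22) and (23), conditions (H₁)–(H₃) and (H₅) hold.

*The iterates.* We use the notation of the proof of Theorem 2. We first claim that

$$y_n=\sum_{j<n}\delta_jf_j,\qquad G(y_n)-y_n+q_n=\rho_nf_n.$$

This holds for $n=0$. Assume it for $n$. All symbols of $y_n$ have level below $n$, so $H(y_n)(uf_n)=(L'(d_n)u)f_n$ for $u\in V$. Hence $\Delta_n=\delta_nf_n$. The next residual equals

$$\big[\hat L(y_{n+1})-\hat L(y_n)-\hat L'(y_n)\Delta_n\big]+\hat K\Delta_n+\big[\hat M(y_{n+1})-\hat M(y_n)\big]+[q_{n+1}-q_n].$$

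The first bracket consists of the terms containing $f_n$ at least twice. So it is supported on $f_{n+1}$, as are the other three summands. By (7), their coefficients add up to $\rho_{n+1}$. This proves the claim.

Now suppose that $w_n=v_ne_n$ and $t_n\le a$. Let $c_j$ be the part of $L(d_n+v_n)$ of degree $j$ in $v_n$. The product rule gives

$$\hat L(x_n)-\hat L(y_n)=c_1e_n-\sum_{j\ge2}c_je_{n+1},\qquad \hat L'(x_n)w_n=c_1e_n-\sum_{j\ge2}jc_je_{n+1}.$$

Since $\sum_{j\ge2}(j-1)c_j=J(d_n,v_n)$, we obtain

$$R_n=\big[J(d_n,v_n)+Kv_n+M(t_n)-M(d_n)\big]e_{n+1}.$$

Every term of $[\hat L'(x_n)-\hat L'(y_n)]\Delta_n$ contains both $e_n$ and $f_n$. Therefore

$$[A(y_n)-A(x_n)]\Delta_n=\big([L'(t_n)-L'(d_n)]\delta_n\big)e_{n+1}.$$

It follows that

$$W_n=\big[\Gamma(d_n,v_n,\delta_n)+\varepsilon_n\big]e_{n+1},\qquad H(x_n)(ue_{n+1})=(L'(t_n)u)e_{n+1}. \tag{24}$$

Thus the series in (17) is the series in (16), placed in the coordinate $e_{n+1}$. One converges if and only if the other does, and then $w_{n+1}=v_{n+1}e_{n+1}$. We have shown that

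$$x_n=\sum_{j<n}\delta_jf_j+v_ne_n,\qquad x^*=\sum_{j\ge0}\delta_jf_j,$$

which proves (i) and (ii).

In the final assertion, sufficiency is Theorem 2. For necessity, (i) forces admissibility, and the last equality in (ii) then forces $v_n\to0$. ∎

**Proposition.** In Theorem 4 let $V=\mathbb R^k$ with the componentwise order. The constant sequence $\varepsilon_n=\varepsilon$ is admissible if and only if (18) has a solution $p\ge0$.

**Proof.** Sufficiency is Theorem 3(i). Conversely, assume admissibility, and let $p_n=\inf_{j\ge n}v_j$ and $p=\lim p_n$. For $j\ge n$, (16) and monotonicity give

$$v_{j+1}\ge L'(d_n+p_n)p_n+\Gamma(d_n,p_n,0)+\varepsilon.$$

Take the infimum over $j$ and let $n\to\infty$. This gives $p\ge S(p)+\varepsilon$. Also $d_n+p_n\le a$, so $b+p\le a$. ∎

## V. APPLICATIONS

In the following examples $A=F'$, $K=0$ and $q_n=0$, $m=0$.

**Example 1.** Let $X$ be a real Banach space and $V=\mathbb R$. Let $\ell>0$ and $0\le\kappa<1$. Assume that $F'(0)=I$, $\|F(0)+Q(0)\|\le\eta$, and

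$$\|F'(x)-F'(y)\|\le\ell\|x-y\|,\qquad \|Q(x)-Q(y)\|\le\kappa\|x-y\|$$

on the open ball of radius $1/\ell$. Let $\varepsilon>0$. We prove the following.

*If (4) holds, then (2) converges to a solution for all errors with $\|r_n\|\le\varepsilon$ and $r_n\to0$. If (4) fails, there is such a problem in $l^1$, with finitely many nonzero errors, for which (2) breaks down at a point where $F'$ is singular.*

Take $L(t)=\eta+\ell t^2/2$ and $M(t)=\kappa t$. When $\omega^2:=(1-\kappa)^2-2\ell\eta>0$, with $\omega>0$, we have

$$b=\frac{1-\kappa-\omega}{\ell},\qquad S(p)=(1-\omega)p+\tfrac32\ell p^2.$$

So $S(p)+\varepsilon\le p$ is solvable exactly when $6\ell\varepsilon\le\omega^2$, which is (4). In that case take $p=\omega/(3\ell)$ and $a=b+2p$. Then $T=1-\omega/3<1$, and Theorem 3(i), (ii) apply.

Suppose that (4) fails. Since $\eta$ is only an upper bound, we may decrease it if necessary so that $\omega^2>0$ while (4) still fails. The operators of Theorem 4 are now defined on all of $l^1$, have the Lipschitz constants $\ell$ and $\kappa$, and do not depend on $a$.

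Put $\varepsilon_n=\varepsilon$. If $t_n<1/\ell$ for all $n$, the proof of the Proposition would give a solution of $S(p)+\varepsilon\le p$. Hence there is a first $\nu$ with $t_\nu\ge1/\ell$. Replace $\varepsilon$ by $\theta\varepsilon$ with $0\le\theta\le1$. The numbers $t_0,\dots,t_\nu$ are continuous and nondecreasing in $\theta$, and $t_\nu=d_\nu<1/\ell$ for $\theta=0$. So $t_\nu=1/\ell$ for some $\theta$.

Use these errors for $n<\nu$ and zero errors afterwards. Theorem 4, with $a$ sufficiently close to $1/\ell$, gives $x_\nu=y_\nu+v_\nu e_\nu$ with $v_\nu>0$. The computation of (24) shows that $F'(x_\nu)e_{\nu+1}=0$, so $F'(x_\nu)$ is singular.

In particular, the constant 3 in (3) is optimal, for each $\eta$ and $\kappa$ with $\omega^2>0$.

**Remark 3.** In [8] the bound is placed on the corrections, $\|z_n\|\le\zeta$, and $Q=0$. After scaling to $\ell=1$, the condition there is $\zeta\le1$ and $(1+\zeta)^2\ge6(\eta+\zeta)$. We can replace it by

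$$2\eta<1,\qquad \zeta\le1,\qquad (\omega+\zeta)^2\ge6\zeta,\qquad\text{where }\omega=\sqrt{1-2\eta}. \tag{25}$$

Indeed, (17) gives $\|w_n\|\le v_n$ for

$$v_0=0,\qquad v_{n+1}=\frac{v_n^2/2+v_n\delta_n}{1-d_n-v_n}+\|z_n\|.$$

Put $p=(\omega+\zeta)/3$. Condition (25) implies $\zeta\le2-\sqrt3$ and then $\omega>2\zeta$. Hence $a:=b+2p<1$. Since $\delta_n\le b-d_n$,

$$(1-d_n-p)(p-\zeta)-\tfrac12p^2-p\delta_n\ge(\omega+\zeta)p-\tfrac32p^2-\zeta\ge0.$$

So $v_n\le p$ for all $n$. If $z_n\to0$, then $v_n\to0$ as in Theorem 3(ii).

The condition of [8] implies (25), because $b\le2\eta$ gives

$$(\omega+\zeta)^2-(1+\zeta)^2+6\eta=4\eta-2\zeta b\ge0.$$

Moreover, (25) permits some $\zeta>0$ for every $\eta<1/2$, whereas [8] requires $\eta<1/6$.

**Example 2.** In Example 1 take $\ell=1$, $0<\kappa<1$ and the critical value $2\eta=(1-\kappa)^2$. Put $a=b=1-\kappa$. There is no margin, and (H₄) fails. However, $g_n=b-d_n$ satisfies

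$$g_n-g_{n+1}=\frac{g_n^2}{2(\kappa+g_n)}.$$

Hence $g_n\sim2\kappa/n$, and (H₆) holds.

Let $\varepsilon_n=\gamma/n^2$ for $n\ge n_0\ge1$, and $\varepsilon_n=0$ for $n<n_0$. Admissibility means that $\theta_n=v_n/g_n\le1$ for all $n$. Here (16) reads

$$(\kappa+g_n-v_n)v_{n+1}=(\kappa+\delta_n+\tfrac12v_n)v_n+\varepsilon_n.$$

For $n\ge n_0$ it follows that

$$\theta_{n+1}-\theta_n=\frac{v_{n+1}-v_n+\theta_n\delta_n}{g_{n+1}}=\frac2n\Big[\frac32\Big(\theta_n-\frac16\Big)^2+\frac{\gamma}{4\kappa^2}-\frac1{24}+o(1)\Big],$$

uniformly for $\theta_n\in[0,1]$. Also, $\theta_{n+1}$ is an increasing function of $\theta_n$.

If $\gamma<\kappa^2/6$ and $n_0$ is large, then $\theta_n\le1/6$ for all $n$. Theorem 2 gives $\|x^*-x_n\|\le\frac76g_n$. If $\gamma>\kappa^2/6$, divergence of the harmonic series rules out admissibility for every $n_0$, and the extremal iterates leave $U(a)$.

**Example 3.** Let $X=V=C[0,1]$ with the pointwise modulus, and consider

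$$x(t)=\varphi(t)+\int_0^t\big[k_1(t,s)x(s)^2+k_2(t,s)|x(s)|\big]\,ds,$$

where $\varphi,k_1,k_2$ are continuous, $|\varphi|\le\eta$, and $|k_1|,|k_2|\le1$. Let $-Q$ be the term containing $k_2$. Its Lipschitz constant in the supremum norm may equal 1, so Example 1 does not apply. Take

$$L(u)(t)=\eta+\int_0^tu(s)^2ds,\qquad M(u)(t)=\int_0^tu(s)\,ds.$$

If $\alpha=\eta+3\varepsilon<1/(\exp(1)-1)$, the function

$$a(t)=\frac{\alpha\exp(t)}{1+\alpha-\alpha\exp(t)}$$

solves $a'=a^2+a$ with $a(0)=\alpha$ on $[0,1]$. Thus $\Psi(a)+3\varepsilon=a$. The operator $T$ is a Volterra operator with a bounded kernel, so (H₄) holds.

By Theorem 3(iii), the method converges uniformly to the only solution in $U(a)$ whenever $\|r_n\|\le\varepsilon$ and $r_n\to0$. This includes $r_n=(-1)^n\varepsilon/\log(n+3)$, which [1, Theorem 1] does not cover for any choice of $M_1$.

## CONCLUSION

The convergence theorem of [1] extends to small null errors of infinite variation under its own operator hypotheses. Under (H₅) and (H₇), a margin of three times the amplitude of the errors suffices, and this constant is optimal. Under (H₅) and (H₆), for power series on Banach lattices, recursion (16) gives the exact worst case for every sequence of error bounds.

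The necessity statements concern the class of all spaces $X$, and a particular space may tolerate larger errors. We have not determined whether (3) remains sufficient without (H₅) and (H₇). In that generality we have proved the sufficiency of (8).
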